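# THE PARABOLIC DERIVATIVE OF LIPSCHITZ VECTOR FUNCTIONS AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\mathbb R^n\to\mathbb R^m$, $n\ge2$, be locally Lipschitz and fix a direction $d$. For $C^1$ functions the set valued parabolic derivative splits as $D^2f(x)(d,w)=\nabla f(x)w+D^2f(x)(d,0)$. We ask whether this remains true at almost every point. It holds almost everywhere on the set where the second order ratio is bounded, and almost everywhere if $\nabla f\in W^{s,p}_{\rm loc}$ with $sp\ge 1/2$. It fails almost everywhere for some everywhere differentiable Lipschitz function whose gradient lies in every $W^{s,p}$ with $sp<1/2$. We also determine all the maps $w\mapsto D^2f(x)(d,w)-\nabla f(x)w$ that can occur on a set of positive measure.

*2000 Mathematics Subject Classification:* 26B05, 26A24, 49J52, 90C29

*Key words:* Parabolic derivative, Lipschitz functions, Denjoy–Young–Saks theorem, Vector optimization

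## Contents

1. Introduction
2. A Reduced Parabolic Derivative for Vector Functions
3. Sufficient Conditions for Splitting Almost Everywhere
4. Two Perturbation Lemmas
5. Characterizations of the Parabolic Derivative
6. Optimality Conditions

References

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be differentiable at $x$. The parabolic derivative $D^2f(x)(d,w)$ is the set of the cluster points in $\mathbb R^m$, as $t\downarrow0$, of
$$2t^{-2}\big[f(x+td+\tfrac12t^2w)-f(x)-t\nabla f(x)d\big].$$
This is the vector version, studied by Cusano, Fini and La Torre [4], of a derivative of Ben-Tal and Zowe [3]. Related constructions are widely used in second order analysis (see [2, 8, 10]). The *splitting formula*
$$D^2f(x)(d,w)=\nabla f(x)w+D^2f(x)(d,0)\qquad\text{for all }w\in\mathbb R^n \tag{1.1}$$
says that parabolas carry no more information than lines. It is stated in [4, Proposition 3.2] for every function differentiable near $x$. It is true when $\nabla f$ is continuous at $x$, which covers the $C^{1,1}$ applications in [4], but it is false in general.

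An everywhere differentiable function satisfies (1.1) on a residual set. We ask whether (1.1) must also hold almost everywhere and, if not, how the derivative can depend on $w$ on a set of positive measure. We answer both questions for locally Lipschitz functions. Throughout, $n\ge 2$ and the direction $d$ is fixed; null sets may depend on $d$ but not on $w$.

At almost every point where the ratio is bounded, it converges and (1.1) holds (Theorem 3.1). Every unbounded behaviour that is possible at one point is possible on a set of positive measure (Theorem 5.1). Together these give a complete classification (Theorem 5.2 and Corollary 5.3). Moreover, $sp\ge1/2$ is the exact condition under which $\nabla f\in W^{s,p}_{\rm loc}$ forces (1.1) almost everywhere (Theorems 3.2 and 5.4).

The model for the classification is the Denjoy–Young–Saks theorem [11]. The closest second order results concern Peano derivatives in one variable, where $w$ plays no role. Marcinkiewicz and Zygmund [7] treated bounded ratios, and Step 1 of Theorem 3.1 is a one-sided form of their result. Laczkovich [5] studied infinite Peano derivatives on large sets. The threshold $sp=1/2$ is analogous to tangential convergence of harmonic functions, which fails for bounded data [6] and is restored by fractional smoothness [9]. A failure of convergence is not enough here, since two ratios can differ and still have the same cluster set. To separate the cluster sets we use fine sawtooth functions that change the gradient while hardly changing the function, an idea familiar from Alberti's theorem [1].

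We write $\|\cdot\|$ for Euclidean and operator norms and $|\cdot|$ for Lebesgue measure. For $0<s<1$ and $1\le p<\infty$, the space $W^{s,p}$ has the norm
$$\|g\|_{s,p}=\|g\|_{L^p}+\Big(\iint\frac{\|g(y)-g(z)\|^p}{\|y-z\|^{n+sp}}\,dy\,dz\Big)^{1/p}.$$
We shall use the following standard facts.

- **Interpolation.** We have $\|g\|_{s,1}\le c_s\|g\|_{L^1}^{1-s}\|g\|_{W^{1,1}}^{s}$, and $\|g\|_{s,1}\le c_s\|g\|_{s',1}$ for $s\le s'<1$. If $sp<1$, a bounded function in $W^{sp,1}$ belongs to $W^{s,p}$.
- **Equidistribution.** Let $B$ be a periodic measurable set of density $\theta$, and let $T_h$ be invertible linear maps with $\|T_h^{-1}\|\to0$. Then $|Z\cap T_h^{-1}B|\to\theta|Z|$ for every set $Z$ of finite measure.

## 2. A Reduced Parabolic Derivative for Vector Functions

By homogeneity and rotation we take $d=(1,0,\dots,0)$. We write $x=(x_1,x')$ and identify $H=d^\perp$ with $\mathbb R^{n-1}$.

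**Definition 2.1.** Let $f$ be differentiable at $x$. For $t>0$ put
$$q_f(x,t,w)=2t^{-2}\big[f(y)-f(x)-\nabla f(x)(y-x)\big],\qquad y=x+td+\tfrac12t^2w.$$
The *reduced parabolic derivative* $\Gamma_f(x;w)$ is the set of the cluster points of $q_f(x,t,w)$ as $t\downarrow0$.

Thus $D^2f(x)(d,w)=\nabla f(x)w+\Gamma_f(x;w)$, and (1.1) means that $\Gamma_f(x;\cdot)$ is constant. Since $\Gamma_f(x;\cdot)$ depends only on the values of $f$ near $x$, we may assume in proofs that a locally Lipschitz $f$ is Lipschitz.

**Proposition 2.1.** *Let $f$ be $L$-Lipschitz and differentiable at $x$.*

(i) *The map $q_f(x,t,\cdot)$ is $2L$-Lipschitz for every $t$.*

(ii) *$\Gamma_f(x;w+\lambda d)=\Gamma_f(x;w)$ for all $w\in H$ and $\lambda\in\mathbb R$.*

(iii) *If $f$ is strictly differentiable at $x$, then (1.1) holds.*

*Proof.* For $y'=x+td+\frac12t^2w'$ we have
$$q_f(x,t,w)-q_f(x,t,w')=2t^{-2}\big[f(y)-f(y')-\nabla f(x)(y-y')\big].$$
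This gives (i) and (iii). For (ii) put $\tau=t+\lambda t^2/2$ and $\theta=(\tau/t)^2$. Then $q_f(x,t,w+\lambda d)=\theta\,q_f(x,\tau,w/\theta)$ and $\theta\to1$, so (i) applies. □

An everywhere differentiable function has a gradient of Baire class one, so it is strictly differentiable on a residual set. A function that is convex with respect to a pointed closed convex cone is strictly differentiable wherever it is differentiable. The next example shows that differentiability alone does not give (1.1).

**Example 2.1.** Let $\beta\in C_c^\infty(\mathbb R)$ be nonzero with $\beta(0)=0$. On $\mathbb R^2$ put $f(x)=\frac12x_1^2\beta(2x_2/x_1^2)$ for $x_1\ne0$, and $f(0,x_2)=0$. Then $f$ is locally Lipschitz and everywhere differentiable, and $\Gamma_f(0;w)=\{\beta(w)\}$ for $w\in H$.

## 3. Sufficient Conditions for Splitting Almost Everywhere

We first show that the behaviour in Example 2.1 is confined to a null set.

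**Theorem 3.1.** *Let $f$ be locally Lipschitz. Let $B$ be the set of the points $x$ at which $f$ is differentiable and $q_f(x,t,0)$ is bounded as $t\downarrow0$. For almost every $x\in B$ there is $c(x)\in\mathbb R^m$ such that $q_f(x,t,w)\to c(x)$ for all $w\in\mathbb R^n$.*

*Proof.* Assume that $f$ is $L$-Lipschitz. The sets considered below are measurable because $q_f$ is continuous in $t$.

*Step 1: $w=0$.* By Fubini's theorem we may consider the restriction $g$ of $f$ to a line parallel to $d$. It suffices to prove convergence almost everywhere on a compact set $E\subset\mathbb R$, of diameter at most $1/(2M)$, such that
$$\|g(a+t)-g(a)-tg'(a)\|\le Mt^2/2\qquad(a\in E,\ 0<t\le1/M).$$
For $a<b$ in $E$, use this at $a$ with $t=b-a$ and $t=2(b-a)$, and at $b$ with $t=b-a$. We get $\|g'(b)-g'(a)\|\le3M(b-a)$.

Let $k$ be a $3M$-Lipschitz extension of $g'|_E$ to $\mathbb R$, and let $v$ be the difference between $g$ and a primitive of $k$. Then $v'=0$ on $E$, and $\|v(a+t)-v(a)\|\le2Mt^2$ for $a\in E$ and $t\le1/M$. Since $v$ is absolutely continuous, summing over the components of $(a,a+t)\setminus E$ gives
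$$\|v(a+t)-v(a)\|\le2M\,|(a,a+t)\setminus E|^2 .$$
This is $o(t^2)$ if $a$ is a density point of $E$. If $k$ is also differentiable at $a$, the ratio tends to $k'(a)$.

*Step 2: arbitrary $w$.* Let $c(x)$ be the limit found in Step 1. By the theorems of Egorov and Lusin, almost all of $B$ is covered by countably many compact sets $E$ on which the convergence is uniform and $c$ is continuous. Let $x$ be a density point of such a set. Choose $x_t\in E$ with $x_t=x+\frac12t^2w+o(t^2)$.

Fix $N>0$, put $\tau=Nt$, and subtract the identities
$$\tau\nabla f(y)d=f(y+\tau d)-f(y)-\tfrac12\tau^2q_f(y,\tau,0)$$
for $y=x_t$ and $y=x$. This gives $\tau\|\nabla f(x_t)d-\nabla f(x)d\|\le2L\|x_t-x\|+o(\tau^2)$. Hence
$$\limsup_{t\downarrow0}t^{-1}\|\nabla f(x_t)d-\nabla f(x)d\|\le L\|w\|/N .$$
Since $N$ is arbitrary, the upper limit is $0$.

Finally, $f(x+td+\frac12t^2w)=f(x_t+td)+o(t^2)$ and $f(x_t)=f(x)+\frac12t^2\nabla f(x)w+o(t^2)$. Therefore
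$$q_f(x,t,w)=q_f(x_t,t,0)+2t^{-1}\big(\nabla f(x_t)d-\nabla f(x)d\big)+o(1)\to c(x).\qquad\square$$

The second condition allows the ratio to be unbounded.

**Theorem 3.2.** *Let $f$ be locally Lipschitz, with $\nabla f\in W^{s,p}_{\rm loc}$ and $sp\ge1/2$. For almost every $x$ we have $q_f(x,t,w)-q_f(x,t,0)\to0$ for all $w\in\mathbb R^n$. In particular, (1.1) holds almost everywhere.*

*Proof.* After multiplying $f$ by a cutoff function, we may assume that $g=\nabla f\in L^\infty\cap W^{s,p}$. Fix an integer $\kappa\ge3$. Let $\mathcal D_i$ be the family of dyadic cubes of side $2^{-i}$, and let $Q^*$ be the closed concentric dilate of $Q$ by the factor $\kappa$. Put
$$\omega(Q)^p=|Q^*|^{-2}\iint_{Q^*\times Q^*}\|g(y)-g(z)\|^p\,dy\,dz,\qquad b_i^p=2^{i/2}\sum_{Q\in\mathcal D_i}|Q|\,\omega(Q)^p .$$
With constants $c$ depending only on $n$ and $\kappa$,
$$\sum_{i\ge0}b_i^p\le c\iint_{\|y-z\|\le c}\frac{\|g(y)-g(z)\|^p}{\|y-z\|^{n+1/2}}\,dy\,dz<\infty .$$

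For $k\le i\le2k$, let $M_{i,k}(x)$ be the largest value of $\omega(Q)$ among the cubes $Q\in\mathcal D_i$ that meet the segment $[x,x+2^{-k}d]$. A given cube meets this segment for a set of points $x$ of measure $(1+2^{i-k})|Q|$. Hence
$$\int M_{i,k}^p\le2\cdot2^{-(2k-i)/2}b_i^p.$$
The function $N_k=\sum_{i=k}^{2k}M_{i,k}$ therefore satisfies $\|N_k\|_{L^p}\le2\sum_{i\le2k}2^{-(2k-i)/(2p)}b_i$. By Young's convolution inequality, $\sum_k\|N_k\|_{L^p}^p<\infty$. Thus $N_k\to0$ almost everywhere.

Let $x$ be a Lebesgue point of $g$ at which $f$ is differentiable and $N_k(x)\to0$. For $2^{-k-1}<t\le2^{-k}$, let $Q_i\in\mathcal D_i$ contain $x+td$. The means of $g$ over $Q_i^*$ and $Q_{i+1}^*$ differ by at most $2^n\omega(Q_i)$. The mean over $Q_k^*$ tends to $g(x)$, because $x\in Q_k^*$. Consequently
$$|Q_{2k}^*|^{-1}\int_{Q_{2k}^*}\|g-g(x)\|\le2^nN_k(x)+o(1)\to0 .$$

The maps $w\mapsto q_f(x,t,w)-q_f(x,t,0)$ are equi-Lipschitz, vanish at $0$, and have gradient $g(x+td+\frac12t^2w)-g(x)$. The cube $Q_{2k}^*$ has side at most $4\kappa t^2$ and contains $x+td+\frac12t^2w$ for $\|w\|\le\kappa-1$. So these gradients tend to $0$ in $L^1$ on the ball $\|w\|\le\kappa-1$. By the Arzelà–Ascoli theorem, the maps tend to $0$ there. To conclude, let $\kappa$ run through the integers. □

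## 4. Two Perturbation Lemmas

In this section $e\in\mathbb R^m$ is a unit vector, $R\ge1$, and $w$ ranges over the points of $H$ with $\|w\|\le R$. The set $G$ is compact, $V\supset G$ is open and bounded, and $0<\varepsilon<1/2$.

**Definition 4.1.** An *$\varepsilon$-perturbation* of $(G,V)$ is a pair $(u,G')$, where $u\in C_c^\infty(V;\mathbb R^m)$ and $G'\subset G$ is compact, such that
$$|G\setminus G'|\le\varepsilon,\qquad\sup\|u\|\le\varepsilon,\qquad\|\nabla u\|_{1/2-\varepsilon,\,1}\le\varepsilon,$$
$$\|u(y)-u(x)\|\le\varepsilon\|y-x\|\qquad(x\in G',\ y\in\mathbb R^n). \tag{4.1}$$

Fix $\zeta\in C_c^\infty(V)$ with $0\le\zeta\le1$ and $\zeta=1$ near $G$. For $0<\beta<1/2$ and $i=1,2$, choose a smooth $1$-periodic function $\psi_i:\mathbb R\to[0,1]$ with $\psi_i(\xi)\ge(1-\xi)^i/i$ on $[0,1]$, and with equality near $[\beta,1-\beta]$. Put $I_\beta=[\beta,1-\beta]+\mathbb Z$.

Let $\xi\in I_\beta$, $\theta>0$ and $c\in[0,1]$, with $c=1$ if $\theta\le1$. Then
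$$c\,\psi_i(\xi+\theta)-\psi_i(\xi)-\theta\psi_i'(\xi)\ge0 . \tag{4.2}$$
To see this, assume $\xi\in[\beta,1-\beta]$. If $\xi+\theta\le1$, use the convexity of $(1-\xi)^i$. Otherwise $\psi_i(\xi)+\theta\psi_i'(\xi)\le0$. For $i=1$, the left side of (4.2) is also at least $\theta-1$.

The first lemma increases the ratio at small scales in the direction $e$.

**Lemma 4.1.** *There is an $\varepsilon$-perturbation $(u,G')$ such that $\|\nabla u\|\le1$, the function $u-\frac12x_1^2e$ is locally affine near $G'$, and $\langle e,q_u(x,t,w)\rangle\ge0$ for all $x\in G'$, $t>0$ and $w$.*

*Proof.* Choose $\beta$ with $2\beta|G|<\varepsilon$ and put
$$u=h^2\zeta\,\psi_2(x_1/h)\,e,\qquad G'=\{x\in G:x_1/h\in I_\beta\}.$$
As $h\downarrow0$ we have $u=O(h^2)$, $\nabla u=O(h)$ and $\nabla^2u=O(1)$. By interpolation and equidistribution, $(u,G')$ is an $\varepsilon$-perturbation for small $h$. The sign condition is (4.2) with $\xi=x_1/h$, $\theta=t/h$ and $c=\zeta(x+td+\frac12t^2w)$. □

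The second lemma inserts small copies of a given map $P$. From a fixed fraction of the points, the parabolas meet a copy in the correct position. At nearly all the other points, a sawtooth dominates the contribution of the copies.

**Lemma 4.2.** *Let $P\in C_c^\infty(\mathbb R\times H;\mathbb R^m)$ and $\delta>0$. There is $\eta\in(0,1)$, depending only on $P,R,\delta$, with the following property. For all $G,V,\varepsilon$, every measurable $Z\subset G$ and every $\tau>0$, there are an $\varepsilon$-perturbation $(u,G')$, a compact set $S\subset G'$ and $h\in(0,\tau/2)$ such that:*

(a) *$\|\nabla u\|\le\operatorname{Lip}P+1$, and $u$ is locally affine near $G'$;*

(b) *$|Z\setminus S|\le(1-\eta)|Z|$;*

(c) *for all $x\in G'$, $t>0$ and $w$, either $\langle e,q_u(x,t,w)\rangle\ge0$, or $\|q_u(x,t,w)-P(r,w)\|\le\delta$ for some $r\in\mathbb R$;*

(d) *for every $x\in S$ and $r\in\mathbb R$ there is $t\in[h/2,2h]$ with $\|q_u(x,t,w)-P(r,w)\|\le\delta$ for all $w$.*

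*Proof.* *Step 1: construction.* Put $K=\sup\|P\|$. Choose $\rho>R$ with $\operatorname{supp}P\subset(-\rho,\rho)^n$, and $M\ge3$ with $K/M^2\le\delta/2$. Choose $\alpha\in(0,1/4)$ so small that
$$\|\theta^{-2}P(r,v+\theta^2w)-P(r,w)\|\le\delta/2,\qquad v+\theta^2w\in(-\rho,\rho)^{n-1} \tag{4.3}$$
for all $r$ and $w$, whenever $|\theta-1|\le2\alpha$ and $v\in[-\alpha,\alpha]^{n-1}$. Let
$$\Lambda=M\mathbb Z\times2\rho\mathbb Z^{n-1},\qquad B_*=[-1-\alpha,-1+\alpha]\times[-\alpha,\alpha]^{n-1},\qquad B_0=B_*+\Lambda .$$
Define $2\eta$ to be the density of $B_0$.

Now let the remaining data be given. Let $B_1$ be the set of the points at distance at least $\beta$ from both $B_0$ and $M\mathbb Z\times H$. Let $\nu$ be the density of the complement of $B_0\cup B_1$, and fix $\beta$ so small that $(\nu+2\beta)|G|<\varepsilon$. Take a smooth $\Lambda$-periodic function $\sigma$ with values in $[0,1]$, equal to $0$ near $B_0$ and to $1$ on the $\beta/2$-neighbourhood of $B_1$.

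With $T_hx=(x_1/h,\,2x'/h^2)$ and $A=2K/\beta$, define $u=u^P+u^\psi$ by
$$u^P(x)=\zeta(x)\,\frac{h^2}{2}\sum_{z\in T_h^{-1}\Lambda}P\Big(\frac{2(x-z)}{h^2}\Big),\qquad u^\psi(x)=Ah^3\zeta(x)\,\sigma(T_hx)\,\psi_1(x_1/h^2)\,e .$$
Finally put
$$S=G\cap T_h^{-1}B_0,\qquad S'=\{x\in G\cap T_h^{-1}B_1:x_1/h^2\in I_\beta\},\qquad G'=S\cup S'.$$
From now on $h$ is sufficiently small.

*Step 2: size estimates.* Equidistribution gives (b) and $|G\setminus G'|\le\varepsilon$. The summands of $u^P$ have disjoint supports, contained in the slabs $\operatorname{dist}(x_1,Mh\mathbb Z)\le\rho h^2/2$. Thus $\operatorname{supp}u^P$ has measure $O(h)$ and lies at distance at least $\beta h/2$ from $G'$. Moreover,
$$u^P=O(h^2),\qquad\|\nabla u^P\|\le\operatorname{Lip}P+O(h^2),\qquad\nabla^2u^P=O(h^{-2}),$$
$$u^\psi=O(h^3),\qquad\nabla u^\psi=O(h),\qquad\nabla^2u^\psi=O(h^{-1}).$$
These estimates give (4.1) and the bound in (a). They also give $\|\nabla u\|_{L^1}=O(h)$ and $\|\nabla^2u\|_{L^1}=O(h^{-1})$, whence $\|\nabla u\|_{1/2-\varepsilon,1}=O(h^{2\varepsilon})$. So $(u,G')$ is an $\varepsilon$-perturbation. The function $u$ vanishes near $S$ and is locally affine near $S'$, which completes (a).

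*Step 3: the points of $S'$.* Let $x\in S'$ and $y=x+td+\frac12t^2w$. If $t\le h^2$, then $T_hy-T_hx=O(h)$, so $\zeta(y)\sigma(T_hy)=1$. We may therefore apply (4.2) with $\theta=t/h^2$. It gives $\langle e,q_{u^\psi}\rangle\ge0$ for all $t$, and
$$\langle e,q_{u^\psi}\rangle\ge2Ah^3t^{-2}(t/h^2-1)\ge Ah/t\qquad(t\ge2h^2).$$
On the other hand, $q_{u^P}=2t^{-2}u^P(y)$ vanishes for $t<\beta h/2$. For $t\ge\beta h/2$ its norm is at most $K(h/t)^2\le Ah/t$. Hence the first alternative in (c) always holds.

*Step 4: the points of $S$.* Let $x\in S$, so that $q_u=2t^{-2}u(y)$. If $t<h/2$, then $u^P(y)=0$ and the first alternative in (c) holds.

Let $t\ge h/2$. Then $\|2t^{-2}u^\psi(y)\|\le8Ah\le\delta/2$. Take $z\in T_h^{-1}\Lambda$ with $T_h(x-z)\in B_*$, and put
$$r=2(x_1+t-z_1)/h^2,\qquad v=2(x'-z')/h^2,\qquad\theta=t/h .$$
If $|r|\le\rho$, then $|\theta-1|\le2\alpha$, $\zeta(y)=1$, and only the summand centred at $z$ contributes. Thus $2t^{-2}u^P(y)=\theta^{-2}P(r,v+\theta^2w)$, which is within $\delta/2$ of $P(r,w)$ by (4.3). If $|r|>\rho$, then $P(r,w)=0$, and either $u^P(y)=0$ or $t\ge Mh$. In this case $\|2t^{-2}u^P(y)\|\le K/M^2\le\delta/2$.

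In both cases $\|q_u-P(r,w)\|\le\delta$, which proves (c). As $t$ runs through $[h/2,2h]$, the number $r$ covers $[-\rho,\rho]$. Since $P(r,\cdot)=0$ for $|r|\ge\rho$, (d) follows. □

## 5. Characterizations of the Parabolic Derivative

**Definition 5.1.** A *profile* is a continuous map $\gamma:[0,\infty)\times H\to\mathbb R^m$ such that the maps $\gamma(\lambda,\cdot)$ have a common Lipschitz constant. It is *unbounded* if $\gamma(\cdot,0)$ is unbounded. We denote by $\Gamma_\gamma(w)$ the set of the cluster points of $\gamma(\lambda,w)$ as $\lambda\to\infty$.

If $f$ is Lipschitz and differentiable at $x$, then $q_f(x,(1+\lambda)^{-1},w)$ is a profile, by Proposition 2.1. The next theorem shows that the cluster sets of any unbounded profile can be reproduced on a large set.

**Theorem 5.1.** *Let $\gamma$ be an unbounded profile, $U\subset\mathbb R^n$ a nonempty bounded open set, and $\varepsilon_0>0$. There are a compact set $E\subset U$ with $|U\setminus E|<\varepsilon_0$ and a Lipschitz function $f:\mathbb R^n\to\mathbb R^m$ with compact support in $U$ such that:*

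(i) *$f$ is everywhere differentiable, and is $C^\infty$ outside $E$;*

(ii) *$\nabla f\in W^{s,1}$ for every $s<1/2$;*

(iii) *for almost every $x\in E$, $\Gamma_f(x;w)=\Gamma_\gamma(w)$ for all $w\in H$.*

*Proof.* Let $L$ be the common Lipschitz constant of the maps $\gamma(\lambda,\cdot)$. Choose a unit vector $e$ and a strictly increasing sequence $a_j\to\infty$ with $\langle e,\gamma(a_j,0)\rangle\ge(L+1)j$.

*Step 1: the maps $P_j$.* We construct $P_j\in C_c^\infty(\mathbb R\times H;\mathbb R^m)$ with $\operatorname{Lip}P_j\le L+2$ and the following two properties, for $\|w\|\le j$.

(A) For every $r$, either $\langle e,P_j(r,w)\rangle\ge-1$, or $\|je+P_j(r,w)-\gamma(\lambda,w)\|\le2/j$ for some $\lambda\ge a_j$.

(B) For every $\lambda\in[a_j,a_{j+1}]$ there is $r$ with $\|je+P_j(r,w)-\gamma(\lambda,w)\|\le2/j$.

Take a partition $a_j=\lambda_0<\dots<\lambda_N=a_{j+1}$ such that $\gamma(\cdot,w)$ oscillates by at most $1/j$ on each subinterval, for all $\|w\|\le j$. On $D=[0,N]\times\{\|w\|\le j\}$, define $\Pi(i,w)=\gamma(\lambda_i,w)-je$ and interpolate affinely in the first variable. Then $\Pi$ is $(L+1)$-Lipschitz. By the choice of $a_j$, we have $\langle e,\Pi(r,w)\rangle\ge0$ for $r=0$ and $r=N$.

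Let $\pi$ be the metric projection onto $D$. The map
$$y\mapsto\max\Big\{0,\,1-\frac{\operatorname{dist}(y,D)}{1+\max\|\Pi\|}\Big\}\,\Pi(\pi y)$$
is $(L+2)$-Lipschitz and has compact support. Any mollification within $1/j$ of it can serve as $P_j$.

*Step 2: the iteration.* Let $\eta_j$ be given by Lemma 4.2 for $P=P_j$, $R=j$ and $\delta=1/j$. Choose $N_j\ge1$ with $(1-\eta_j)^{N_j}|U|\le2^{-j}$. *Stage $j$* consists of one application of Lemma 4.1 with $R=j$, followed by $N_j$ applications of Lemma 4.2 with these data. Number all the applications $k=1,2,\dots$. Let $j(k)$ be the stage of the $k$-th, and put $j(0)=0$.

Start with $F_0=0$ and a nonempty compact set $G_0\subset U$ with $|U\setminus G_0|<\varepsilon_0/2$. The $k$-th application will produce an $\varepsilon_k$-perturbation $(u_k,G_k)$ of $(G_{k-1},V_k)$. We set $F_k=F_{k-1}+u_k$. By the two lemmas, $F_k-\frac12j(k)x_1^2e$ is then locally affine near $G_k$. The data are chosen as follows.

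- Choose $\tau_k\in(0,1/k)$ so small that
$$q_{F_{k-1}}(x,t,w)=j(k-1)e\qquad(x\in G_{k-1},\ t\le\tau_k,\ w\in H,\ \|w\|\le j(k)). \tag{5.1}$$
For $k>1$ require also $\tau_k<\tau_{k-1}$, and $\tau_k<h_{k-1}/2$ if the previous application was of Lemma 4.2.
- Choose an open neighbourhood $V_k$ of $G_{k-1}$ that lies within distance $1/k$ of it. Require $\overline V_1\subset U$. For $k>1$ require $V_k\subset V_{k-1}$ and $\|\nabla u_{k-1}\|\le2\varepsilon_{k-1}$ on $V_k$, which is possible by (4.1).
- Put $\varepsilon_k=2^{-k-2}\min\{\varepsilon_0,(\tau_k^{-1}+j(k))^{-1}\}$. By (4.1),
$$\|q_{u_k}(x,t,w)\|\le4\varepsilon_k(t^{-1}+\|w\|)\le2^{-k}\qquad(x\in G_k,\ t\ge\tau_k,\ \|w\|\le j(k)). \tag{5.2}$$
- In Lemma 4.2 take $\tau=\tau_k$. Let $Z$ consist of the points of $G_{k-1}$ that lie in none of the sets $S$ obtained earlier in the same stage. Denote the resulting $S$ and $h$ by $S_k$ and $h_k$.

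Define $E=\bigcap G_k$ and $f=\sum u_k$. Then $|U\setminus E|<\varepsilon_0$, and $f$ has compact support in $U$.

*Step 3: regularity.* Given $y\in V_1$ and $k$, let $l\le k$ be the largest index with $y\in V_l$. Then $\|\nabla u_i(y)\|\le2\varepsilon_i$ for $i<l$, $\|\nabla u_l(y)\|\le L+3$, and $\nabla u_i(y)=0$ for $l<i\le k$. So every $F_k$ is $(L+4)$-Lipschitz, and so is $f$.

Outside $E$ the series is locally finite. At $x\in E$, (4.1) shows that $f$ is differentiable with $\nabla f(x)=\sum\nabla u_k(x)$. This proves (i). Since $\|\nabla u_k\|_{1/2-\varepsilon_k,1}\le\varepsilon_k$, the series $\sum\nabla u_k$ converges in $W^{s,1}$ for each $s<1/2$. This proves (ii).

*Step 4: the cluster sets.* Let $x\in E$, $w\in H$ and $\tau_{k+1}<t\le\tau_k$, where $j=j(k)\ge\|w\|$. By (5.1) and (5.2),
$$\|q_f(x,t,w)-j(k-1)e-q_{u_k}(x,t,w)\|\le2^{-k}\le1/j. \tag{5.3}$$
Here $j(k-1)=j-1$ for an application of Lemma 4.1, and $j(k-1)=j$ for an application of Lemma 4.2. Combine (5.3) with Lemma 4.1, Lemma 4.2(c) and (A). Either $\langle e,q_f(x,t,w)\rangle\ge j-3$, or $q_f(x,t,w)$ is within $4/j$ of $\gamma(\lambda,w)$ for some $\lambda\ge a_j$. Since $j\to\infty$ as $t\downarrow0$, we obtain $\Gamma_f(x;w)\subset\Gamma_\gamma(w)$.

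By Lemma 4.2(b), the points of $E$ lying in no set $S_k$ of stage $j$ form a set of measure at most $2^{-j}$. By the Borel–Cantelli lemma, almost every $x\in E$ lies in such a set $S_k$ for every large $j$. Fix such an $x$, a large $j\ge\|w\|$, and $\lambda\in[a_j,a_{j+1}]$. By (B), Lemma 4.2(d) and (5.3), there is $t\in[h_k/2,2h_k]\subset(\tau_{k+1},\tau_k]$ with
$$\|q_f(x,t,w)-\gamma(\lambda,w)\|\le4/j.$$
The intervals $[a_j,a_{j+1}]$ cover a half-line, so $\Gamma_\gamma(w)\subset\Gamma_f(x;w)$. □

We can now state the classification.

**Theorem 5.2.** *Call a set valued map from $H$ to $\mathbb R^m$ admissible if it is constantly equal to one point, or if it equals $\Gamma_\gamma$ for an unbounded profile $\gamma$.*

(i) *If $f$ is locally Lipschitz, then $\Gamma_f(x;\cdot)|_H$ is admissible for almost every $x$.*

(ii) *Every admissible map equals $\Gamma_f(x;\cdot)|_H$ on a set of positive measure, for some everywhere differentiable Lipschitz function $f$.*

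*Proof.* For (i), use Rademacher's theorem. Where the ratio is bounded, apply Theorem 3.1. Elsewhere the ratio itself defines an unbounded profile. For (ii), the constant map $\{c\}$ is obtained by cutting off $\frac12x_1^2c$. The other admissible maps are obtained from Theorem 5.1. □

For scalar functions the list is explicit.

**Corollary 5.3.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For almost every $x$, the map $\Gamma_f(x;\cdot)|_H$ has one of the forms*
$$\{c\},\qquad\emptyset,\qquad\mathbb R,\qquad[\varphi(w),+\infty),\qquad(-\infty,\varphi(w)],$$
*where $c\in\mathbb R$ and $\varphi:H\to\mathbb R$ is Lipschitz. Each form, with any $c$ and any Lipschitz $\varphi$, occurs on a set of positive measure for some everywhere differentiable Lipschitz function.*

*Proof.* For a scalar profile, continuity shows that $\Gamma_\gamma(w)$ is the set of the real numbers between $\liminf_\lambda\gamma(\lambda,w)$ and $\limsup_\lambda\gamma(\lambda,w)$. Each of these limits is either a Lipschitz function of $w$, or identically $+\infty$, or identically $-\infty$. If $\gamma$ is unbounded, at least one of them is infinite. Conversely, apply Theorem 5.2 to the constant maps and to the profiles $\lambda$, $\lambda\sin\lambda$ and $\varphi(w)\pm\lambda(1+\sin\lambda)$. □

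**Remark 5.1.** For an everywhere differentiable $f$, a fixed nonconstant map cannot occur at almost every point of $U$. Indeed, near a continuity point of $\nabla f$, the maps $q_f(x,t,\cdot)$ have arbitrarily small Lipschitz constants on bounded sets for small $t$. So $\varepsilon_0$ cannot be taken to be $0$ in Theorem 5.1. Full measure can be reached if the amplitude is allowed to vary.

**Theorem 5.4.** *Let $\gamma$ be an unbounded profile. There is an everywhere differentiable Lipschitz function $f:\mathbb R^n\to\mathbb R^m$, with $\nabla f\in W^{s,p}$ whenever $sp<1/2$, that has the following property. For almost every $x\in\mathbb R^n$ there are $b(x)\in\mathbb R^m$ and $c(x)>0$ with*
$$\Gamma_f(x;w)=b(x)+c(x)\,\Gamma_\gamma(w)\qquad(w\in H).$$
*In particular, (1.1) can fail almost everywhere, and the bound $sp\ge1/2$ in Theorem 3.2 is sharp.*

*Proof.* Put $K_0=\emptyset$. Given the compact set $K_{i-1}$, apply Theorem 5.1 with $U=\{\|x\|<i\}\setminus K_{i-1}$ and $\varepsilon_0=1/i$. This gives $f_i$ and $E_i$, and we put $K_i=K_{i-1}\cup E_i$. The sets $E_i$ are disjoint and cover almost all of $\mathbb R^n$.

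Choose $c_i>0$ so small that $\sup\|c_if_i\|$, $\operatorname{Lip}(c_if_i)$ and $\|c_i\nabla f_i\|_{1/2-1/(i+2),\,1}$ are at most $2^{-i}$. For $i>1$ require also
$$\|c_if_i(y)\|\le2^{-i}\operatorname{dist}(y,K_{i-1})^3 .$$
This is possible because the support of $f_i$ is compact and disjoint from $K_{i-1}$.

The function $f=\sum c_if_i$ is Lipschitz. It is everywhere differentiable because the Lipschitz constants of its terms are summable. Its gradient is bounded and lies in $W^{s,1}$ for all $s<1/2$, hence in $W^{s,p}$ for $sp<1/2$.

Let $x\in E_i$ satisfy Theorem 5.1(iii) for $f_i$. The sum of the terms with index less than $i$ is smooth near $x$, so its ratio tends to a vector $b(x)$ independent of $w$. The sum of the terms with index greater than $i$ is $O(\|y-x\|^3)$, so its ratio tends to $0$. The formula follows with $c(x)=c_i$.

For the last statement, take $\gamma(\lambda,w)=\big(\|w\|+\lambda(1+\sin\lambda)\big)e$ with $e\neq0$. □

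The following example shows that, for vector functions, the two sides of (1.1) need not have a common point.

**Example 5.1.** Let $m=2$ and $\gamma(\lambda,w)=\big(\lambda(1+\sin\lambda),\|w\|\big)$, so that $\Gamma_\gamma(w)=[0,\infty)\times\{\|w\|\}$. Take the function $f$ of Theorem 5.4. At almost every $x$, and for every $w\notin\mathbb Rd$, the sets $D^2f(x)(d,w)$ and $\nabla f(x)w+D^2f(x)(d,0)$ are disjoint half-lines.

## 6. Optimality Conditions

Let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and let $f$ be differentiable at $x$. Then $x$ is a stationary point of the tilted function $f_x(y)=f(y)-\nabla f(x)y$, and $D^2f_x(x)(d,w)=\Gamma_f(x;w)$. If $x$ is a local weak minimum point of $f_x$, the definition of $\Gamma_f$ gives
$$\Gamma_f(x;w)\cap-\operatorname{int}C=\emptyset\qquad\text{for all }w. \tag{6.1}$$
This is the unconstrained form of the necessary condition in [4, Theorem 5.2]. Our results show when it is enough to check $w=0$.

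**Corollary 6.1.** (i) *Let $f$ be locally Lipschitz. Condition (6.1) is equivalent to its case $w=0$ at almost every point where $q_f(x,t,0)$ is bounded as $t\downarrow0$. If $\nabla f\in W^{s,p}_{\rm loc}$ with $sp\ge1/2$, the equivalence holds at almost every point.*

(ii) *There is an everywhere differentiable Lipschitz function $f$, with $\nabla f\in W^{s,p}$ whenever $sp<1/2$, such that on a set of positive measure $\emptyset\ne\Gamma_f(x;0)\subset\operatorname{int}C$ but (6.1) fails.*

*Proof.* Part (i) follows from Theorems 3.1 and 3.2. For (ii), take $e\in\operatorname{int}C$ and apply Theorem 5.1 to $\gamma(\lambda,w)=\big(1-\|w\|+\lambda(1+\sin\lambda)\big)e$. Then $\Gamma_\gamma(w)=\{\mu e:\mu\ge1-\|w\|\}$. This set lies in $\operatorname{int}C$ for $w=0$ and meets $-\operatorname{int}C$ for $\|w\|>1$. □
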